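# Stone's Theorem for NA Samples: Which Norms and Which k Make Nearest Neighbor Regression Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent data in $\mathbb R^d$, the k-nearest neighbor (kNN) regression estimator is universally consistent in every norm as soon as $k\to\infty$ and $k/n\to0$. We determine what replaces this theorem for identically distributed, negatively associated (NA) covariate–response pairs. The covariate takes values in an ordered separable Banach space, distances come from a seminorm, and the kernel is nonincreasing and bounded away from zero. We consider all laws satisfying a differentiation condition, which is automatic for integrable responses in finite-dimensional normed spaces. The estimator is consistent in probability for all such NA samples if and only if $k/n\to0$, $k/\sqrt n\to\infty$ and the unit ball is order-convex. The supremum norm is order-convex, but the $L^2$ norm and the Euclidean norm in dimension at least two are not. For these norms, given any cap $\bar k_n=o(n)$, one stationary NA sequence defeats every data-driven choice of $k\le\bar k_n$. An explicit equivalent norm restores consistency. For covariates with a density in $\mathbb R^d$, every norm is admissible, and the necessary and sufficient conditions are $k/n\to0$ and $k/n^{1/(d+1)}\to\infty$.

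**Keywords:** universal consistency; NA samples; functional data; k-nearest neighbor estimator; order-convex norm

**MSC:** 62G08; 62G20; 60E15

## 1. Introduction

Functional data analysis treats curves and other infinite-dimensional objects as single observations; see Ramsay and Silverman [1] and Ferraty and Vieu [2]. Its basic nonparametric model is

$$Y=m(\chi)+\epsilon,\qquad E(\epsilon\mid\chi)=0,\tag{1}$$

where $Y$ is real and $\chi$ takes values in a space $\mathfrak F$ with a semi-metric. We consider semi-metrics $\|x-x'\|$ given by a seminorm. These include the usual ones based on integrals, derivatives and projections.

For independent samples, the kNN estimator of $m$ is well understood. Stone [3] proved its consistency for every distribution on $\mathbb R^d\times\mathbb R$ with integrable response when $k\to\infty$ and $k/n\to0$. Devroye et al. [4] obtained strong versions. In metric spaces, consistency is tied to the differentiation of measures; see Cérou and Guyader [5], Chaudhuri and Dasgupta [6], Collins et al. [7] and Györfi et al. [8]. Burba et al. [9] and Kudraszow and Vieu [10] gave rates for functional covariates.

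For dependent samples, Kulkarni and Posner [11] allowed arbitrary covariates, provided that the responses are conditionally independent given them. Holst and Irle [12] treated hidden Markov and related models. Lian [13] studied weakly dependent functional data, and Gao et al. [14] studied kNN radii under mixing. Hanneke [15] showed that the nearest neighbor rule can fail for a process under which learning is possible. Douge [16] studied kernel regression under quasi-association, assuming covariance decay and a bound on joint small ball probabilities. Our starting point is the paper of Hu et al. [17], who asked whether the functional kNN theory extends from independent to NA samples.

Negative association goes back to Joag-Dev and Proschan [18]. We use its standard extension to ordered spaces [19,20]. Random elements $(Z_i)$ of an ordered measurable space are NA if

$$\operatorname{Cov}\big(F(Z_i,i\in A),\,G(Z_j,j\in B)\big)\le0$$

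for all disjoint finite sets $A,B$ and all bounded measurable increasing $F,G$. Throughout, "increasing" means nondecreasing, and products carry the product order. We order $\mathfrak F$ by a cone $\mathfrak F_+$, writing $x\le x'$ if $x'-x\in\mathfrak F_+$. Vectors are ordered coordinatewise and curves pointwise unless stated otherwise.

An *NA sample* is an infinite NA sequence $(\chi_i,Y_i)_{i\ge1}$ in $\mathfrak F\times\mathbb R$ whose terms all have the law of $(\chi,Y)$. We write $\mu$ for the law of $\chi$ and $B(x,r)$ for the closed ball of the semi-metric.

For $x\in\mathfrak F$, rank the first $n$ observations by $\|\chi_i-x\|$. Ties are broken by i.i.d. uniform variables $\tau_i\in[0,1]$, independent of everything else. Let $D_{(j)}(x)$ and $Y_{(j)}(x)$ be the distance and the response of rank $j$. For a deterministic $k=k_n\in\{1,\dots,n\}$, put

$$\hat m_{kNN}(x)=\frac{\sum_{j\le k}K\big(D_{(j)}(x)/D_{(k)}(x)\big)Y_{(j)}(x)}{\sum_{j\le k}K\big(D_{(j)}(x)/D_{(k)}(x)\big)},\tag{2}$$

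with $0/0=0$ in the argument of $K$. Without ties this is the estimator of [9,17], and $K\equiv1$ gives the classical rule.

Negative association controls monotone functions only, and a neighborhood weight is not monotone. We show that this has two consequences. The number of neighbors must grow polynomially, and the norm must be compatible with the order. In particular, no sequence $k_n$ makes the classical rule consistent for all NA samples in the Euclidean plane. To our knowledge, neither necessary and sufficient conditions nor this dependence on the norm were previously known for NA samples.

Section 2 states the results, and Section 3 gives examples. The proofs are in Section 4, and Section 5 lists open questions.

## 2. Assumptions and Main Results

Let $\chi_0$ have law $\mu$ and be independent of the sample. We call the estimator *consistent* if

$$\hat m_{kNN}(\chi_0)-m(\chi_0)\to0\quad\text{in probability}.$$

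For bounded $Y$, this is equivalent to $E\int|\hat m_{kNN}-m|^2d\mu\to0$. We call the seminorm *order-convex* if

$$x\le y\le z\quad\Longrightarrow\quad\|y\|\le\max(\|x\|,\|z\|).\tag{3}$$

Equivalently, the unit ball contains the order interval between any two of its points.

**Assumption 1.** $\mathfrak F$ is a separable real Banach space, $\mathfrak F_+$ is a closed convex cone, and $\|\cdot\|$ is a continuous seminorm. Some $\mathbf e\in\mathfrak F_+$ has $\|\mathbf e\|=1$.

**Assumption 2.** $K:[0,1]\to(0,\infty)$ is nonincreasing.

**Assumption 3.** $E|Y|<\infty$, and for $\mu$-almost every $x$,

$$\lim_{r\downarrow0}E[Y\mid\chi\in B(x,r)]=m(x),\qquad\lim_{L\to\infty}\limsup_{r\downarrow0}E\big[|Y|1_{\{|Y|>L\}}\mid\chi\in B(x,r)\big]=0.$$

**Remark 1.** Assumption 3 concerns only the law of one pair. In a finite-dimensional normed space it holds whenever $E|Y|<\infty$. Indeed, by the Lebesgue–Besicovitch theorem [21, §§2.8–2.9], ball averages of any $\mu$-integrable function converge to it $\mu$-almost everywhere. In every space, it holds if $m$ is continuous for the semi-metric and $E(Y^2\mid\chi)$ is bounded, as in [17]. In infinite dimension, some such condition is needed even for independent data [5].

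**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\hat m_{kNN}$ is consistent for every NA sample satisfying Assumption 3.*

*(b) $\hat m_{kNN}$ is consistent for every NA sample with $Y\in\{-1,1\}$, compactly supported $\chi$ and Lipschitz $m$.*

*(c) The seminorm is order-convex, $k_n/n\to0$ and $k_n/\sqrt n\to\infty$.*

The next result shows that the failures persist under stationarity and under tuning below a prescribed cap.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let Assumption 1 hold, let $\bar k_n\in\{1,\dots,n\}$, and suppose that either*

*(i) the seminorm is not order-convex and $\liminf\bar k_n/n=0$, or*

*(ii) $\liminf\bar k_n/\sqrt n=0$.*

*Then there is a strictly stationary ergodic NA sample with $Y\in\{-1,1\}$, compactly supported $\chi$ and $m\equiv-1/2$ such that, for infinitely many $n$,*

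$$P\Big(\frac1j\sum_{r\le j}Y_{(r)}(\chi_0)\ge\frac12\ \text{ for all }1\le j\le\bar k_n\Big)\ge\delta_0.\tag{4}$$

**Remark 2.** An average of $Y_{(1)},\dots,Y_{(\bar k_n)}$ with nonnegative, nonincreasing weights is a convex combination of the running means in (4). On that event it therefore misses $m$ by at least $1$, however the weights depend on the data and the query. This covers cross-validated and locally chosen $k\le\bar k_n$. It also covers the Epanechnikov kernel, whenever (2) is defined. The corresponding classifiers have error probability at least $1/4+\delta_0/2$ infinitely often, while the Bayes error is $1/4$.

If the covariate has a density, the norm no longer matters and the threshold depends on the dimension.

**Theorem 3.** *Let $\mathfrak F=\mathbb R^d$ with the coordinatewise order and any norm, and let Assumption 2 hold. Then $\hat m_{kNN}$ is consistent for every NA sample in which $\chi$ has a Lebesgue density and $E|Y|<\infty$ if and only if*

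$$k_n/n\to0\qquad\text{and}\qquad k_n/n^{1/(d+1)}\to\infty.$$

**Remark 3.** Hu et al. [17] take $k$ of order $\log^2n$, and their bound contains an unestimated sum $s_n^2$ of absolute covariances. Their proof applies an exponential inequality for NA variables to terms such as $|Y_i|1_B(\chi_i)$, which need not be NA. Our results show that negative association alone cannot give consistency for such $k$. By Lemma 5 below, this is so even with a uniform covariate, a bounded response and constant $m$.

In the examples of Theorem 2 and Lemma 5, each $Y_i$ is independent of its own covariate, but not of the whole design. They lie outside the setting of [11].

**Corollary 1.** *Let $\mathbb R^d$, $d\ge2$, carry the coordinatewise order and the $\ell^r$ norm, $1\le r\le\infty$. Under Assumption 2, $\hat m_{kNN}$ is consistent for every NA sample with $E|Y|<\infty$ if and only if $r=\infty$, $k_n/n\to0$ and $k_n/\sqrt n\to\infty$.*

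**Corollary 2.** *Let Assumptions 1 and 2 hold. Suppose that $\mathfrak F$ is a vector lattice and that $|x|\le|y|$ implies $\|x\|\le\|y\|$. Put*

$$\|x\|_*=\max(\|x^+\|,\|x^-\|).\tag{5}$$

*Then $\|\cdot\|$ is order-convex if and only if it equals $\|\cdot\|_*$. In all cases, $\|\cdot\|_*$ is an order-convex seminorm and $\frac12\|x\|\le\|x\|_*\le\|x\|$. If $k_n/n\to0$ and $k_n/\sqrt n\to\infty$, the estimator computed with $\|\cdot\|_*$ is consistent for every NA sample with $\|\cdot\|$-continuous $m$ and bounded $E(Y^2\mid\chi)$.*

## 3. Examples

### 3.1. Common Semi-Metrics

The supremum norm on $C[0,1]$ is order-convex. The $L^r$ and $\ell^r$ norms with $r<\infty$ are not, in dimension at least two. To see this, take $u,v\ge0$ of norm one with disjoint supports. Then $-v\le u-v\le u$ and $\|u-v\|=2^{1/r}$.

The same example applies to the projection semi-metric on two or more vectors of a fixed orthonormal basis, with the order given by the coefficients. The derivative semi-metric $\|x^{(q)}\|_{L^2}$ on $C^q[0,1]$, $q\ge1$, also fails (3), because $-1\le\sin\le1$ and constants have seminorm zero.

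For the $L^2$ distance, Corollary 2 gives the substitute

$$\max\Big\{\int_{\{x>x'\}}(x-x')^2,\ \int_{\{x<x'\}}(x-x')^2\Big\}^{1/2}.$$

It differs from the $L^2$ distance by a factor of at most $\sqrt2$. This renorming, by the order-convex hull of the ball, is classical in the theory of ordered vector spaces [22, Chapter V].

### 3.2. The Mechanism in the Plane

The following informal picture underlies Theorem 2(i). Put $z_j=2^j(2,1)$ for even $j$ and $z_j=2^j(1,2)$ for odd $j$. These points form an increasing chain. If the mass is spread smoothly over about $\sqrt n$ of them, a bounded monotone function distinguishes the even points from the odd ones only by about $n^{-1/2}$. Negative association tolerates a common fluctuation of that size. So, with probability bounded away from zero, all even sample points can have label $1$ and all odd ones label $-1$.

A square with sides parallel to the axes meets the chain in consecutive points, so it sees both labels. A disc centered at a large multiple of $(1,-1)$ and passing through the origin contains the even points near the origin and none of the odd ones. The proof repeats this configuration at infinitely many scales.

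## 4. Proof of Theorems

We first give five lemmas. A set is *upper* if it contains every point above any of its points. A *slab* is a difference $\mathcal U\setminus\mathcal U'$ of Borel upper sets $\mathcal U'\subset\mathcal U$. Lemma 1 uses the familiar device of writing a function as a difference of monotone functions; compare Newman [23].

**Lemma 1.** *Let $g:\mathbb R\to[0,1]$ be increasing, and let $(C_\tau)_{\tau\in[0,1]}$ be a measurable family of slabs taking finitely many values. For every NA sample,*

$$\operatorname{Var}\sum_{i\le n}1_{C_{\tau_i}}(\chi_i)g(Y_i)\le n.$$

*If the seminorm is order-convex, all open and closed balls are slabs.*

**Proof of Lemma 1.** Write $C_\tau=\mathcal U_\tau\setminus\mathcal U'_\tau$, and put $f_2=1_{\mathcal U'_\tau}(x)$ and $f_1=f_2+1_{C_\tau}(x)g(y)$. Both functions take values in $[0,1]$ and are increasing in $(x,y)$. Integrating out the independent $\tau_i$ shows that the variables $f_1(\chi_i,Y_i,\tau_i)$ have nonpositive covariances. Their sum thus has variance at most $n/4$, and the same holds for $f_2$. The triangle inequality for standard deviations gives the bound.

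Now assume (3). For an open ball $O$, the set $\mathcal U=O+\mathfrak F_+$ is open and upper. If $y\in\mathcal U$ and $y\le z\in O$, then $y\in O$ by (3). Hence $\mathcal U\setminus O$ is upper. A closed ball is an intersection $\bigcap_jO_j$ of open balls, and the same argument applies with $\mathcal U=\bigcap_j(O_j+\mathfrak F_+)$. □

To handle ties we use balls of exact mass, as in [6]. For $0<\alpha<1$, let $r=r(x,\alpha)$ be the least radius with $\mu(B(x,r))\ge\alpha$. Define

$$\Lambda(x,\alpha)=\{(x',\tau):\|x'-x\|<r,\ \text{ or }\ \|x'-x\|=r\text{ and }\tau\le s\},$$

where $s\in[0,1]$ is the largest number for which $P((\chi_1,\tau_1)\in\Lambda(x,\alpha))=\alpha$. The observations in this set form an initial segment of the ranking. For $0<t\le2$ and $2k<n$, put

$$N_n(x,t,g)=\frac1k\sum_{i\le n}1_{\Lambda(x,tk/n)}(\chi_i,\tau_i)g(Y_i).$$

Its mean is $\bar N_n(x,t,g)=tE[g(Y)\mid\Lambda(x,tk/n)]$.

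**Lemma 2.** *Let Assumptions 1–3 hold and $k/n\to0$. Suppose that, for every $t\in(0,2]$ and every increasing $g:\mathbb R\to[0,1]$,*

$$N_n(\chi_0,t,g)-\bar N_n(\chi_0,t,g)\to0\quad\text{in probability}.\tag{6}$$

*Then $\hat m_{kNN}$ is consistent.*

**Proof of Lemma 2.** Let $g_L$ be truncation to $[-L,L]$, and let $\rho_L(y)=|y|1_{\{|y|>L\}}$. By separability, $r(x,\alpha)\to0$ as $\alpha\to0$ for almost every $x$. An average over $\Lambda(x,\alpha)$ is a convex combination of averages over the open and closed balls of radius $r(x,\alpha)$. Each of these is a limit of averages over small closed balls of positive radius. Assumption 3 therefore gives, almost everywhere,

$$\lim_{\alpha\to0}E[Y\mid\Lambda(x,\alpha)]=m(x),\qquad\Delta_L(x):=\limsup_{\alpha\to0}E[\rho_L(Y)\mid\Lambda(x,\alpha)]\xrightarrow[L\to\infty]{}0.$$

We now suppress the argument $\chi_0$. For $t\le1$, we have $\limsup_n|\bar N_n(t,g_L)-tm|\le\Delta_L$. By linearity, (6) holds for $g_L$. It also gives $N_n(t,1)\to t$ in probability.

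Put $\Sigma_j=k^{-1}\sum_{r\le j}(Y_{(r)}-m)$, and define $\Sigma_j^L$ in the same way with $g_L(Y_{(r)})$. On the event $N_n(2,1)\ge1$, whose probability tends to one,

$$\max_{j\le k}|\Sigma_j-\Sigma_j^L|\le N_n(2,\rho_L).$$

Fix an integer $M$. For $j\le k$, choose $t\in\{1/M,\dots,1\}$ with $|t-j/k|\le1/M$. Comparing two initial segments of the ranking gives

$$|\Sigma_j^L|\le|N_n(t,g_L)-mN_n(t,1)|+(L+|m|)\big(M^{-1}+|N_n(t,1)-t|\big).$$

Consequently,

$$\max_{j\le k}|\Sigma_j|\le N_n(2,\rho_L)+\Delta_L+(L+|m|)/M+o_P(1).$$

Markov's inequality, applied conditionally on $\chi_0$, and Fatou's lemma give

$$\limsup_nP(N_n(2,\rho_L)>\varepsilon)\le E\min(1,2\Delta_L/\varepsilon).$$

Choosing first $L$ and then $M$ large shows that $\max_{j\le k}|\Sigma_j|\to0$ in probability. The weights in (2) are nonincreasing and at most $K(0)/(kK(1))$. Summation by parts now yields $|\hat m_{kNN}-m|\le\frac{K(0)}{K(1)}\max_{j\le k}|\Sigma_j|$. □

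The next lemma records standard closure properties; compare [18,20].

**Lemma 3.** *(a) Let $(W_i)$ be NA. Given this sequence, let the $Z_i$ be independent with laws $Q(W_i,\cdot)$. If the Markov kernel $Q$ maps bounded measurable increasing functions to increasing functions, then $(Z_i)$ is NA.*

*(b) If $(W_{\ell,i})_i$, $\ell\ge1$, are independent NA sequences, then $((W_{\ell,i})_{\ell\ge1})_i$ is NA. A concatenation of independent NA blocks is NA.*

**Proof of Lemma 3.** For (a), conditional independence shows that the covariance of $F(Z_A)$ and $G(Z_B)$ equals that of their conditional means. These are increasing functions of $W_A$ and $W_B$.

For (b), first take two sequences. We have $E[FG\mid W_2]\le E[F\mid W_2]E[G\mid W_2]$, and the factors are increasing functions of disjoint parts of $W_2$. Hence $EFG\le EF\,EG$. Induction handles finitely many sequences. For countably many, condition on the first $\ell$ and use martingale convergence. Concatenation follows by padding the blocks with constants. □

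All our dependent examples come from one Gaussian sequence. Give $\mathbb R\times\mathbb R^M$ the *Lorentz order*:

$$(s,v)\preceq(s',v')\quad\Longleftrightarrow\quad|v'-v|_2\le s'-s.$$

A smooth function $F$ is increasing for this order exactly when $\partial_sF\ge|\nabla_vF|_2$.

**Lemma 4.** *For all $n,M\ge1$, there are two independent stationary centered Gaussian sequences, $(S_i)$ in $\mathbb R$ and $(V_i)$ in $\mathbb R^M$, such that*

$$\operatorname{Cov}(V_i,V_j)=e^{-|i-j|/n}I_M,\qquad\operatorname{Var}S_i=2n,\qquad\operatorname{Cov}(S_i,S_j)=-e^{-|i-j|/n}\quad(i\ne j).$$

*The sequence $(S_i,V_i)$ is NA for the Lorentz order. For $M=1$, we have $P(\min_{i\le n}V_i\ge1/2)\ge\pi_0$, where $\pi_0>0$ is an absolute constant.*

**Proof of Lemma 4.** Since $\sum_{j\in\mathbb Z\setminus\{0\}}e^{-|j|/n}=2/(e^{1/n}-1)<2n$, the covariance matrices of $(S_i)$ are strictly diagonally dominant. Hence they are positive definite. For the coordinates of $V_i$, take independent stationary Ornstein–Uhlenbeck processes at time $i/n$. Let $\pi_0>0$ be the probability that one such process stays above $1/2$ on $[0,1]$.

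To prove negative association, we use Gaussian interpolation, following Pitt [24] and Joag-Dev and Proschan [18]. Let $W$ be a centered Gaussian vector with covariance $\Gamma$, let $W'$ be an independent copy, and put $W^t=tW+\sqrt{1-t^2}\,W'$. For smooth $F,G$ with bounded derivatives, the covariance identity [25] states that

$$\operatorname{Cov}(F(W),G(W))=\int_0^1E\langle\Gamma\nabla F(W),\nabla G(W^t)\rangle\,dt.$$

Suppose that $F$ and $G$ are increasing and depend on disjoint index sets $A$ and $B$. The inner product is then

$$\sum_{i\in A,\,j\in B}e^{-|i-j|/n}\Big(\langle\nabla_{v_i}F(W),\nabla_{v_j}G(W^t)\rangle-\partial_{s_i}F(W)\,\partial_{s_j}G(W^t)\Big),$$

which is nonpositive by the Cauchy–Schwarz inequality. Mollification preserves monotonicity and converges almost everywhere. Since $W$ has a density, the inequality extends to bounded Borel increasing functions. □

**Lemma 5.** *In the setting of Theorem 3, suppose that $\liminf k_n/n^{1/(d+1)}<\infty$. Then $\hat m_{kNN}$ is inconsistent for some NA sample in which $\chi$ is uniform on $[0,3)^d$ and $Y$ is a fair sign independent of $\chi$.*

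**Proof of Lemma 5.** Let $P_0$ be this law of $(\chi,Y)$. We work along a sequence of large $n$ on which $k_n\le Cn^{1/(d+1)}$.

For a coordinate cube $R$ of side $h$, let $R^\circ$ be the concentric cube of side $\eta h$. By equivalence of norms, we can fix $\eta\in(0,1)$ so that $\|x-x'\|<\|x-x''\|$ whenever $x,x'\in R^\circ$ and $x''\notin R$. Fix $A$ with $(\eta A/3)^d\ge2C$. Choose $h$ so that $1/h$ is an even integer and $A\le hn^{1/(d+1)}\le2A$. With $\sigma=\sqrt{2n}$ and $\lambda=(2A)^{-(d+1)/2}$, we have

$$\lambda\sigma h^{(d+1)/2}\le2.\tag{7}$$

Divide $[1,2)^d$ into cubes of side $h$. Group them into $M=h^{1-d}$ columns parallel to the first axis. Let $\psi_c(x)=(-1)^{\lfloor(x_1-1)/h\rfloor}$ on column $c$, and $\psi_c=0$ elsewhere. Put $\phi=1_{[2,3)^d}-1_{[0,1)^d}$. Let $Q((s,v),\cdot)$ have the $P_0$-density

$$1+\tanh(s/\sigma)\phi(x)+\tfrac14\operatorname{sech}^2(s/\sigma)\,y\sum_{c=1}^M\tanh(\lambda v_c)\psi_c(x).\tag{8}$$

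This function integrates to one. It is positive because $\phi,\psi_1,\dots,\psi_M$ have disjoint supports.

We check that $Q$ is monotone. For bounded Borel increasing $f$, put

$$\omega=\tfrac12\,3^{-d}\sum_{y=\pm1}\big[f((2,\dots,2),y)-f((1,\dots,1),y)\big].$$

Then $\int\phi f\,dP_0\ge\omega$. Pairing adjacent cubes in a column and telescoping gives $|\int y\psi_cf\,dP_0|\le h^d\omega$. Therefore,

$$\partial_sQf\ge\frac{(1-h/2)\,\omega}{\sigma}\operatorname{sech}^2(s/\sigma),\qquad|\nabla_vQf|_2\le\frac{\lambda h^{(d+1)/2}\omega}4\operatorname{sech}^2(s/\sigma).$$

By (7), $Qf$ is increasing for the Lorentz order. Apply $Q$ to the sequence of Lemma 4. The resulting observations are NA by Lemma 3. Each has law $P_0$, because (8) has mean one over $(S_i,V_i)$.

Choose admissible values $n_1<n_2<\cdots$ with $n_{\ell-1}h_\ell^d\to0$, and put $n_0=0$. For the indices $n_{\ell-1}<i\le n_\ell$, use an independent copy of this construction with $n=n_\ell$. This defines an NA sample.

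Fix $n=n_\ell$. Let $\mathcal G$ record the query, the tie-breaking variables and the earlier blocks. Let it also record which covariates of block $\ell$ fall in $[1,2)^d$, and their positions. On this cube, (8) averages to one over $y$. Hence $\mathcal G$ is independent of the Gaussian variables $(S,V)$ of the block, and the recorded covariates behave as in an i.i.d. uniform sample.

Let $\mathcal E\in\mathcal G$ be the event that, for some grid cube $R\subset[1,2)^d$, the query lies in $R^\circ$, at least $k$ points of block $\ell$ lie in $R^\circ$, and no earlier point lies in $R$. The count in $R^\circ$ is binomial with mean at least $(2-o(1))Cn^{1/(d+1)}$. Thus $P(\mathcal E)\to(\eta/3)^d$.

On $\mathcal E$, the estimator at $\chi_0$ averages responses from block $\ell$ with $\chi_i\in R$, using $\mathcal G$-measurable weights. If $c$ is the column of $\chi_0$, these responses satisfy

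$$E[Y_i\mid\mathcal G,S,V]=\tfrac14\operatorname{sech}^2(S_i/\sigma)\tanh(\lambda V_{i,c})\psi_c(\chi_0).$$

The correlation of $V_{i,c}$ and $V_{n,c}$ is at least $e^{-1}$. With $\xi$ standard normal, it follows that

$$E\big[1_{\mathcal E}\,\psi_c(\chi_0)V_{n,c}\,\hat m_{kNN}(\chi_0)\big]\ge\frac{P(\mathcal E)}{4e}\,E[\operatorname{sech}^2\xi]\,E[\xi\tanh(\lambda\xi)].$$

By the Cauchy–Schwarz inequality, $E\hat m_{kNN}(\chi_0)^2$ stays away from zero along $(n_\ell)$. Since $m\equiv0$ and $|\hat m_{kNN}|\le1$, consistency fails. □

**Proof of Theorem 2.** We take $\delta_0=\pi_0/256$. Steps 1–4 prove case (i), and Step 5 proves case (ii).

*Step 1: A chain on both sides of a sphere.* Since (3) fails, there are $p\in\mathfrak F$ and $u,v\ge0$ with $\|p\|=1$, $\|p-u\|<1$ and $\|p+v\|<1$. For small $\varepsilon\in(0,1)$, the vectors $a=u+\varepsilon v$ and $b=v+\varepsilon u$ satisfy

$$\|p-a\|<1,\qquad\|p+b\|<1,\qquad\varepsilon a\le b,\qquad\varepsilon b\le a.$$

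In particular, $\|a\|,\|b\|>0$. Put $z_j=\varepsilon^{-j}a$ for even $j$ and $z_j=\varepsilon^{-j}b$ for odd $j$. Then $z_j\le z_{j+1}$ for all $j\in\mathbb Z$. Convexity gives

$$\|p-ta\|\le1-t(1-\|p-a\|)\quad(0\le t\le1),\qquad\|p-tb\|\ge1\quad(t\ge0).$$

The second inequality follows from $(1+t)p=(p-tb)+t(p+b)$.

Given $n$, let $\mathcal W_n=\{p\}\cup\{z_j:|j|\le n\}$. Call $p$ and the even-indexed $z_j$ *near*. Choose $\kappa\in(0,1)$ so that $\kappa\le\|w\|\le1/\kappa$ on $\mathcal W_n$, and so that $\|p-tw\|\le1-\kappa t$ for near $w$ and $0\le t\le\kappa$. Put $R_n=2/\kappa^2$. For $w,w'\in\mathcal W_n$ and integers $g,g'$, we obtain

$$\|p-R_n^gw\|<\|p-R_n^{g'}w'\|<1\qquad\text{if }w,w'\text{ are near and }g'<g<0,\tag{9}$$

$$\|p-R_n^gw\|\ge1\qquad\text{if }w\text{ is not near, or if }g>0.\tag{10}$$

Indeed, (9) follows from $1-\kappa R_n^g<1-R_n^{g'}/\kappa$. The case $g>0$ of (10) follows from $\kappa R_n-1\ge1$.

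*Step 2: A monotone map with controlled parity.* For real $v$, let $\bar v$ be its truncation to $[-1/2,1/2]$. Define

$$J(s,v)=\Big\lfloor\frac{s+\bar v}2\Big\rfloor+\Big\lfloor\frac{s-\bar v+1}2\Big\rfloor.$$

Both $J(s,v)$ and $J(s,-v)$ are increasing for the Lorentz order, and $|J(s,v)-s|\le2$. Moreover,

$$J(s,v)=2\lfloor s/2+1/4\rfloor\ \text{ if }v\ge\tfrac12,\qquad J(s,v)\text{ is odd if }v\le-\tfrac12.\tag{11}$$

*Step 3: The sample.* Let the $Y_i$ be i.i.d. signs with $P(Y_i=1)=1/4$. For each level $\ell\ge1$ and an integer $n_\ell$, take

- a sequence $(S_{\ell,i},V_{\ell,i})_{i\ge1}$ from Lemma 4, with $n=n_\ell$ and $M=1$;
- i.i.d. Bernoulli variables $T_{\ell,i}$ with mean $1/64$;
- i.i.d. variables $U_{\ell,i}$, uniform on $\{1,\dots,n_\ell^3\}$.

All these families and the labels are independent. The variables with index $0$, which define the query, form an independent copy of those with index $1$.

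Let $J_{\ell,i}$ be $J(S_{\ell,i},Y_iV_{\ell,i})$ truncated to $[-n_\ell,n_\ell]$. Put $w_{\ell,i}=p$ if $T_{\ell,i}=1$, and $w_{\ell,i}=z_{J_{\ell,i}}$ otherwise. Define

$$\zeta_{\ell,i}=R_{n_\ell}^{U_{\ell,i}}w_{\ell,i},\qquad\chi_i^{(\ell)}=\sum_{j\le\ell}\beta_j\zeta_{j,i},\qquad\chi_i=\lim_\ell\chi_i^{(\ell)}.$$

The parameters are chosen in the order $n_1,\beta_1,n_2,\beta_2,\dots$, with $n_\ell$ specified in Step 4.

Each partial sum $\chi^{(j)}_i$, including $\chi_i^{(0)}=0$, has a finite range. Let $\gamma_j\in(0,1]$ be a lower bound for the gaps between distinct values of $\|x-x'\|$ on that range, zero included. Choose $\beta_\ell>0$ so that the Banach norm and the seminorm of $\beta_\ell\zeta_{\ell,i}$ never exceed $8^{-\ell}\min_{j<\ell}\gamma_j$. The series then converges uniformly and takes values in a compact set. Since $\|\chi_i-\chi_i^{(j)}\|\le\gamma_j/7$, we have for every $j$

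$$\|\chi_0^{(j)}-\chi_i^{(j)}\|<\|\chi_0^{(j)}-\chi_{i'}^{(j)}\|\quad\Longrightarrow\quad\|\chi_0-\chi_i\|<\|\chi_0-\chi_{i'}\|.\tag{12}$$

The marks $(Y_i,(T_{\ell,i},U_{\ell,i})_\ell)$ are i.i.d. and independent of the Gaussian variables. For a fixed mark, $(\chi_i,Y_i)$ is an increasing function of $(S_{\ell,i},V_{\ell,i})_\ell$, by Steps 1 and 2 and because the cone is closed. Lemmas 3 and 4 show that $(\chi_i,Y_i)_{i\ge1}$ is NA.

A stationary Gaussian sequence whose covariances tend to zero is mixing in the sense of ergodic theory. This property passes to independent products and to factors [26]. The sample and all the auxiliary sequences are therefore jointly stationary and ergodic. By the symmetry of $V_{\ell,i}$, the variable $Y_i$ is independent of $(\zeta_{\ell,i})_\ell$. Thus $m\equiv-1/2$.

*Step 4: The neighbors of the query.* Fix the levels below $\ell$. Write $n=n_\ell$ and drop the subscript $\ell$ from $S,V,T,U,J,w$. Put

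$$I=\{1\le i\le n:\|\chi_i^{(\ell-1)}-\chi_0^{(\ell-1)}\|=0\},\qquad\mathcal V=\{i\in I:T_i=1\text{ or }Y_i=1\}.$$

The law of the sequence $(\chi_i^{(\ell-1)},Y_i,T_i)$ does not depend on $n$, and the three components of each term are independent. By the ergodic theorem, $|\mathcal V|/n$ has an almost surely positive limit. The proportion of $\mathcal V$ with $T_i=1$ tends to $4/67<1/16$. Consider the independent events

$$\begin{aligned}
A_1&=\Big\{|\mathcal V|\ge8\bar k_n,\ \textstyle\sum_{i\in\mathcal V}T_i\le|\mathcal V|/16\Big\},\\
A_2&=\{U_0,\dots,U_n\text{ are distinct}\},\\
A_3&=\{V_i\ge1/2\text{ and }|S_i|\le n-2\text{ for }1\le i\le n\},\\
A_4&=\{T_0=1\}.
\end{aligned}$$

Along a sequence with $\bar k_n/n\to0$, we have $P(A_1)\to1$, $P(A_2)\to1$ and $P(A_3)\ge\pi_0-o(1)$. Choose $n_\ell>n_{\ell-1}$ so that their intersection with $A_4$ has probability at least $\pi_0/128$.

Work on this intersection, and condition on all variables except the $U_i$ of level $\ell$. List $\mathcal V$ as $i_1,i_2,\dots$, beginning with the indices having $U_i<U_0$ and continuing with the others. Within each group, use decreasing order of $U_i$. By symmetry, this is a uniformly random permutation of $\mathcal V$.

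The size of the first group is uniform on $\{0,\dots,|\mathcal V|\}$. It is therefore less than $\bar k_n$ with probability at most $1/8$. The means $j^{-1}\sum_{r\le j}T_{i_r}$ form a nonnegative reverse martingale with expectation at most $1/16$. By Doob's inequality, their maximum exceeds $1/4$ with probability at most $1/4$. Hence, with total probability at least $\frac58\cdot\frac{\pi_0}{128}\ge\delta_0$, the four events hold and

$$U_{i_j}<U_0,\qquad\frac1j\sum_{r\le j}T_{i_r}\le\frac14\qquad(1\le j\le\bar k_n).\tag{13}$$

We identify the neighbors on this event. By (12) at level $\ell-1$, all indices in $I$ precede all other indices in the ranking. For $i\in I$,

$$\|\chi_0^{(\ell)}-\chi_i^{(\ell)}\|=\beta_\ell R_n^{U_0}\,\|p-R_n^{U_i-U_0}w_i\|.$$

On $A_3$ there is no truncation, and (11) shows that $J_i$ is even exactly when $Y_i=1$. For $i\in I$, the vector $w_i$ is thus near exactly when $i\in\mathcal V$. By (9), (10) and (12), the $\bar k_n$ nearest neighbors of $\chi_0$ are $i_1,\dots,i_{\bar k_n}$, in this order. Those with $T_i=0$ have $Y_i=1$, so (13) implies (4).

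*Step 5: Case (ii).* Repeat Step 3 with $\zeta_{\ell,i}=J_{\ell,i}\,\mathbf e$. All its conclusions remain valid. Keep the notation $I$ and $A_3$, and let $n$ run along a sequence with $\bar k_n/\sqrt n\to0$. The event

$$A_5=\{Y_0V_0\ge1/2,\ |S_0|\le\sqrt{2n}\}$$

is independent of the sample and has probability greater than $1/5$. On it, for large $n$, $J_0$ is even and $|J_0|\le\sqrt{2n}+2$.

Put $I'=\{i\in I:Y_i=1\}$. Again $|I'|/n$ has an almost surely positive limit. Let $N$ count the $i\in I'$ with $S_i\in[J_0-1/2,J_0+3/2)$. Condition on $I'$ and the variables with index $0$, which are independent of $(S_i)_{i\ge1}$. On $A_5$, the mean of $N$ is at least $c|I'|/\sqrt n$ for an absolute constant $c>0$.

Gebelein's inequality [27] states that $|\operatorname{Cov}(f(S_i),f(S_j))|\le|\operatorname{Corr}(S_i,S_j)|\operatorname{Var}f(S_i)$ for square-integrable $f$. The off-diagonal absolute correlations have row sums below one. The conditional variance of $N$ is therefore at most twice its mean, and Chebyshev's inequality gives $P(A_5\cap\{N<\bar k_n\})\to0$.

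Choose $n_\ell>n_{\ell-1}$ so that $A_3\cap A_5\cap\{N\ge\bar k_n\}$ has probability at least $\delta_0$. On this event, (11) shows that at least $\bar k_n$ indices $i\in I$ have $J_i=J_0$, and that all such indices have $Y_i=1$. By (12), they come first in the ranking. This proves (4). □

**Proof of Theorem 1.** Assume (c). Each section of $\Lambda(x,\alpha)$ at a fixed $\tau$ is an open or closed ball. Lemma 1 gives $\operatorname{Var}N_n(x,t,g)\le n/k^2\to0$, uniformly in $x$. Lemma 2 then proves (a). By Remark 1, (a) implies (b).

Assume (b), and suppose first that $k_n\ge2\varepsilon n$ infinitely often for some $\varepsilon>0$. Take i.i.d. pairs equal to $(0,-1)$ with probability $\varepsilon$ and to $(\mathbf e,1)$ otherwise. Here $m(x)=2\min(\|x\|,1)-1$ is a Lipschitz version of the regression function. Along the subsequence, with probability tending to one, at least a third of the $k$ neighbors have label $1$. Then

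$$\hat m_{kNN}(0)\ge m(0)+\frac{2K(1)}{3K(0)},$$

contradicting (b). Hence $k_n/n\to0$.

Theorem 2(i), with $\bar k_n=k_n$, and Remark 2 now force the seminorm to be order-convex. Finally, suppose that $\liminf k_n/\sqrt n<\infty$. Apply the increasing, distance-preserving map $x\mapsto x\mathbf e$ to the covariates of Lemma 5 with $d=1$. The resulting NA sample contradicts (b). □

**Proof of Theorem 3.** Lemma 5 shows that $k_n/n^{1/(d+1)}\to\infty$ is necessary. For the necessity of $k_n/n\to0$, replace the two atoms in the preceding proof by uniform laws on two disjoint balls.

For sufficiency, we verify (6). Put $h=(k/n)^{1/d}$. The hypotheses say that $h\to0$ and $kh\to\infty$. Let $f$ be the density of $\chi$. For increasing $g:\mathbb R\to[0,1]$, define $m_g(x)=E[g(Y)\mid\chi=x]$ and

$$\nu_n(x,A)=\frac1k\sum_{i\le n}g(Y_i)1_{\{\chi_i\in x+hA\}}.$$

Let $A$ be a translate of $[0,a)^d$. For fixed $x$, the cubes $R_z=x+ahz+hA$, $z\in\mathbb Z^d$, partition the space. Call the cubes with $z_1+\dots+z_d=s$ the layer $s$. The union of all higher layers is an upper set, and it remains upper when any cubes of layer $s$ are added. Thus every union of cubes from one layer is a slab.

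Attach independent fair signs $\varepsilon_z$ to finitely many cubes of one layer. Applying Lemma 1 to the cubes of each sign gives

$$\sum_z\operatorname{Var}\nu_n(x+ahz,A)=E_\varepsilon\operatorname{Var}\Big(\sum_z\varepsilon_z\nu_n(x+ahz,A)\Big)\le\frac{4n}{k^2}.$$

For fixed $L$ and $x\in[0,ah)^d$, the indices $z$ with $x+ahz\in[-L,L]^d$ belong to $O(1/h)$ layers. Sum over these layers and integrate over $x\in[0,ah)^d$. Since $nh^d=k$, we get

$$\int_{[-L,L]^d}\operatorname{Var}\nu_n(x,A)\,dx=O\Big(h^d\cdot\frac1h\cdot\frac n{k^2}\Big)=O\Big(\frac1{kh}\Big)\to0.$$

As $\mu$ is absolutely continuous, these variances tend to zero in $\mu$-measure. By Lebesgue's differentiation theorem,

$$E\nu_n(x,A)=h^{-d}\int_{x+hA}fm_g\to f(x)m_g(x)|A|$$

almost everywhere, where $|A|$ is the volume of $A$. Therefore,

$$\nu_n(\chi_0,A)\to f(\chi_0)m_g(\chi_0)|A|\quad\text{in probability}.\tag{14}$$

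Let $B$ be the unit ball. Since $g\ge0$, inner and outer approximation by finite disjoint unions of cubes extends (14) to $A=\rho B$ for every $\rho>0$. Monotonicity in $\rho$ makes the convergence uniform, in probability, on bounded intervals of $\rho$.

Spheres have zero mass, so $N_n(\chi_0,t,g)=\nu_n(\chi_0,\rho_nB)$ almost surely, where $\rho_n=r(\chi_0,tk/n)/h$. The differentiation theorem gives $\rho_n^d\to t/(f(\chi_0)|B|)$ almost surely. Hence $N_n(\chi_0,t,g)\to tm_g(\chi_0)$ in probability. The same theorem gives $\bar N_n(\chi_0,t,g)\to tm_g(\chi_0)$ almost surely. This proves (6), and Lemma 2 completes the proof. □

**Proof of Corollaries 1 and 2.** Corollary 1 follows from Theorem 1, Remark 1 and Section 3.1.

For Corollary 2, the inequalities $(x+y)^\pm\le x^\pm+y^\pm$ show that (5) is a seminorm. The two-sided bound follows from $x^\pm\le|x|$ and $x=x^+-x^-$. If $x\le y\le z$, then $y^+\le z^+$ and $y^-\le x^-$, so $\|\cdot\|_*$ is order-convex. If $\|\cdot\|$ is itself order-convex, then $-y^-\le y\le y^+$ gives $\|y\|\le\|y\|_*$, and the two seminorms agree. Consistency follows from Theorem 1 and Remark 1. □

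## 5. Conclusions and Future Research

Under Assumptions 1–3, consistency of kNN regression for all NA samples is decided by three conditions: $k/n\to0$, $k/\sqrt n\to\infty$ and order-convexity of the ball. The last one fails for the semi-metrics most often used with curves, but for lattice norms an equivalent norm satisfies it. For covariates with a density in $\mathbb R^d$, the geometric condition disappears and the threshold becomes $n^{1/(d+1)}$.

Several questions remain. Theorem 2 shows that the geometric condition and the exponent $1/2$ are also sharp for stationary samples. The examples of Lemma 5 are not stationary, however, so the boundary case $k\asymp\sqrt n$ and the necessity of the threshold in Theorem 3 are not settled for that subclass. We have also not determined the thresholds for almost sure or almost complete convergence, or sufficient conditions for kernels with $K(1)=0$.

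## Abbreviations

NA: negatively associated. kNN: k-nearest neighbor.
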